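# Noise amplification and random rounding in gradient-free resource allocation over digraphs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The constant step-size, gradient-free resource allocation algorithm of Ramírez-Llanos and Martínez approaches a ball around the optimizer. We ask whether, under zero-mean measurement noise, this ball must grow with the network. Consider smooth strongly convex costs without box constraints, a small step-size $\alpha$, and derivative estimates of conditional variance at most $\sigma^2$. The steady-state mean-square fluctuation per agent is $O(\alpha\sigma^2)$ on connected undirected graphs, and on strongly connected weight-balanced digraphs if the costs are quadratic. We show that this fails when direction and nonlinearity are both present. On the directed ring with $N$ agents, curvatures in $[1-\varepsilon,1+\varepsilon]$, $\varepsilon\le1/2$, and a small probing width, the worst case is $\Theta(\alpha\sigma^2(1+\varepsilon^2N^2))$. The extremal noise has a state- and time-dependent variance, but i.i.d. noise with rare large values can already force $\Omega(\alpha\sigma^2\sqrt N)$. We then propose an asynchronous variant that randomly rounds transfers to a grid. For box constraints on that grid and estimates bounded by $B$, its stationary law depends on neither the digraph nor the noise, and its mean-square fluctuation is $O(\alpha B^2)$.**

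## I. Introduction

Agents that share a resource often know their costs only through noisy measurements. If they must keep adapting, they use a constant step-size, and the allocation fluctuates indefinitely. A designer then needs to know whether a step-size that is accurate for a small network remains accurate for a large one.

Ramírez-Llanos and Martínez [1] give a gradient-free algorithm for this setting over weight-balanced digraphs. They establish convergence in probability to a ball of unspecified radius, and remark that measurement noise can be accommodated. In their algorithm the noise passes through the same Laplacian as the signal. A slowly damped mode of the network is therefore also weakly excited, and one may expect the two effects to cancel. We ask whether they do.

*Literature review.* Laplacian-gradient iterations for resource allocation are studied in [2], and their continuous-time version on digraphs in [3]. On undirected graphs they are gradient descent in other coordinates; see, e.g., [4]. Noise has been treated with diminishing step-sizes [5], under the assumption that it decays [6], and through input-output norms for quadratic costs [7]. Noise added directly to the state of a linear consensus system is known to accumulate in large networks [8]. For consensus optimization by gradient tracking with doubly stochastic weights, the term of order $\alpha\sigma^2$ is network independent. The network enters at higher order, and quadratic examples show that this dependence is sharp [9]. In our problem the network enters at order $\alpha\sigma^2$, and no quadratic example can reveal it. We are not aware of an earlier lower bound of this kind.

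Several ingredients come from other fields. That state-dependent diffusion can produce transport is a classical idea [10]. The separation of a dipole under a convex flux is the N-wave mechanism of conservation laws [11], and we use the comparison principle for monotone schemes [12]. Random rounding is commonly used to save communication [13]. Our rounded algorithm is a zero-range process [14] with jump-over blocking [15], and product-form stationary laws are known for such processes. We also use a Dirichlet-form identity of Hermon and Salez [16]. Their spectral-gap estimates give time bounds with a factor $\log(1/\min\pi)$, where $\pi$ is the stationary law. This factor generally grows linearly with $N$, and our analysis of the error avoids it.

*Statement of contributions.* We first derive upper bounds by Lyapunov arguments (Theorem 1). Our main results are the following.

1. For small step-size and probing width, we determine up to constants the worst-case error on the directed ring, jointly in the network size and the deviation from quadratic costs (Theorem 2 and Corollary 1). The inverse spectral gap in the general upper bound is therefore necessary.
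2. We show that the error can grow without bound even for identical agents and i.i.d. noise of fixed variance, whatever the probing width (Theorem 3).
3. For box-constrained problems with bounded estimates, we give an asynchronous rounded algorithm whose stationary error is independent of the digraph. Its time-averaged error reaches this order in a time that depends on the network only through the spectral gap (Theorem 4).

## II. Preliminaries

### A. Notation and graph-theoretic notions

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, $e_i$ for the coordinate vectors, and $[s]_+=\max\{0,s\}$. For a random sequence $X_k$, let $\langle X\rangle_K=\frac1K\sum_{k<K}E[X_k]$. If the sequence is real, let $\langle X\rangle=\limsup_K\langle X\rangle_K$.

Throughout, $\mathcal G$ is a strongly connected, weight-balanced digraph on $N\ge2$ agents, with weights $a_{ij}\ge0$ and $a_{ii}=0$. Scaling the weights amounts to scaling the step-size, so we normalize $d_i=\sum_ja_{ij}=\sum_ja_{ji}\le1$. The Laplacian is given by $(Ly)_i=\sum_ja_{ij}(y_i-y_j)$. The *spectral gap* $\gamma$ is the least positive eigenvalue of $(L+L^\top)/2$. From $y^\top Ly=\frac12\sum_{i,j}a_{ij}(y_i-y_j)^2$ and the Cauchy–Schwarz inequality,

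$$\max\{\|Ly\|^2,\|L^\top y\|^2\}\le2y^\top Ly\le4\|y\|^2,\qquad y^\top Ly\ge\gamma\min_{s\in\mathbb R}\|y-s\mathbf 1\|^2.\tag{1}$$

The *directed ring* has agents $0,\dots,N-1$ and $(Ly)_j=y_j-y_{j-1}$, with indices modulo $N$. Its gap is $\gamma=2\sin^2(\pi/N)$.

### B. Markov chain notions

Consider a finite irreducible chain with rates $Q(p,p')$ and stationary law $\pi$. For a probability law $P$, put $G=\sqrt{P/\pi}$ and

$$\mathrm{KL}(P)=E_P\Big[\log\frac P\pi\Big],\qquad\mathcal E(P)=\frac12\sum_{p\ne p'}\pi(p)Q(p,p')\big(G(p)-G(p')\big)^2.$$

Whether or not the chain is reversible, its law $P_t$ at time $t>0$ satisfies [17]

$$\tfrac{d}{dt}\mathrm{KL}(P_t)\le-2\,\mathcal E(P_t).\tag{2}$$

## III. Problem Statement, Error Measure, and Algorithm

### A. Problem statement and error measure

The agents seek the solution $p^*$ of

$$\min_p\ \sum_if_i(p_i)\quad\text{s.t.}\quad\mathbf 1^\top p=\mathbf 1^\top\bar u,\qquad\underline p\le p\le\overline p.\tag{3}$$

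As in [1], we consider (3) both with and without the box constraint. To obtain quantitative bounds, we replace the bounded-gradient hypothesis of [1] by a curvature hypothesis.

*Assumption 1 (Costs):* Each $f_i:\mathbb R\to\mathbb R$ is differentiable, and $\mu(s-t)\le f_i'(s)-f_i'(t)\le\Gamma(s-t)$ for $s\ge t$, where $\mu>0$. We write $\kappa=\Gamma/\mu$. •

We use the simultaneous perturbation estimate of [1] with both probing widths equal to $\delta>0$, as in the example of that paper. The random sign of the perturbation then cancels, and the estimate at step $k$ is

$$g_{i,k}=\phi_i(p_{i,k})+\xi_{i,k},\qquad\phi_i(s)=\frac{f_i(s+\delta)-f_i(s-\delta)}{2\delta}.$$

Here $\xi_{i,k}$ is the difference of the two measurement errors divided by $2\delta$.

*Assumption 2 (Noise):* Given the history $\mathcal F_k$ before step $k$, $E[\xi_{i,k}\mid\mathcal F_k]=0$ and $E[\xi_{i,k}^2\mid\mathcal F_k]\le\sigma^2$. •

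Apart from a tie-breaking rule on the boundary of the box, the algorithm of [1] is

$$w^+=w-\alpha L(g+\psi),\qquad p^+=p+\alpha\big(-L(g+\psi)+w-p+\bar u\big).$$

The penalty subgradient $\psi$ vanishes in the interior of the box. We start from $w_0=0$ and $p_0=\bar u$. Then $p-w-\bar u$ stays zero, and

$$p_{k+1}=p_k-\alpha L(g_k+\psi_k).\tag{4}$$

Each $\phi_i$ is a moving average of $f_i'$. Its slopes therefore lie in $[\mu,\Gamma]$, and $|\phi_i-f_i'|\le\Gamma\delta/2$. Let $p^\delta$ solve (3) with $f_i$ replaced by a primitive of $\phi_i$. The optimality conditions of the two problems give

$$\mu\|p^\delta-p^*\|^2\le\big(\nabla f(p^\delta)-\phi(p^\delta)\big)^\top(p^\delta-p^*),$$

where $f=\sum_if_i$. Thus $\frac1N\|p^\delta-p^*\|^2\le\kappa^2\delta^2/4$. This bias does not involve the network, so we study the fluctuation

$$\mathrm{Err}=\tfrac1N\big\langle\|p-p^\delta\|^2\big\rangle.$$

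### B. Proposed algorithm

In (4), adding a common constant to all estimates changes nothing, and agent $j$ in effect ships the amount $\alpha a_{ij}g_j$ to agent $i$. We shift the estimates to make them positive, and replace the shipments by random transfers of a fixed quantum.

*Assumption 3 (Bounded estimates and grid):* The box is bounded, and $|\phi_i|\le B$ and $|g_i|\le B$ on it. Each estimate $g_i$ has conditional mean $\phi_i(p_i)$ given the past at the time it is taken. The initial allocation is feasible. Its entries and the box limits are multiples of $q=4\alpha B$. •

Each agent $j$ has an independent Poisson clock of rate $d_j\le1$. One unit of time thus uses, on average, no more measurements than one step of (4).

> **Algorithm 1** ROUNDED TRANSFER, when the clock of agent $j$ rings
>
> 1. If $p_j=\underline p_j$, do nothing.
> 2. Otherwise measure $g_j$ and, with probability $\frac12+\frac{g_j}{4B}$, release the amount $q$.
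> 3. Send a released quantum to agent $i$ with probability $a_{ij}/d_j$.
> 4. A recipient below its upper limit keeps the quantum. A recipient at its upper limit forwards it instantly, using its own probabilities from step 3.

Forwarding ends almost surely, at the latest when the quantum returns to $j$. Given the past, the release probability is

$$r_j(p_j)=\tfrac12+\tfrac{\phi_j(p_j)}{4B}\in\big[\tfrac14,\tfrac34\big].$$

Hence $p(t)$ is a Markov chain on the set $\mathcal X$ of feasible grid points, and its rates do not depend on the noise. When no agent is at a limit, its mean velocity is $-qLr(p)=-\alpha L\phi(p)$, which is the mean increment of (4).

## IV. Error Analysis

### A. Upper bounds

Without the box, $\psi=0$ and $\phi(p^\delta)$ is a multiple of $\mathbf 1$. With $x=p-p^\delta$ and $h(x)=\phi(p^\delta+x)-\phi(p^\delta)$, iteration (4) becomes

$$x_{k+1}=x_k-\alpha L\big(h(x_k)+\xi_k\big),\qquad\mathbf 1^\top x_k=0.\tag{5}$$

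Define $F(x)=\sum_i\int_0^{x_i}h_i(s)\,ds$ and $D(x)=h(x)^\top Lh(x)$.

*Lemma 1 (Energy estimates):* Let Assumption 1 hold and $\alpha\Gamma\le1/4$. For $x\perp\mathbf 1$ and $y\in\mathbb R^N$,

$$F\big(x-\alpha L(h(x)+y)\big)\le F(x)-\tfrac\alpha2D(x)-\alpha h(x)^\top Ly+4\Gamma\alpha^2\|y\|^2,\tag{6}$$

$$D(x)\ge2\mu\gamma F(x)\ge\mu^2\gamma\|x\|^2.\tag{7}$$

Under Assumption 2, the solutions of (5) satisfy

$$\langle D\rangle\le8\Gamma\alpha\sigma^2N,\qquad E[F(x_k)]\le F(x_0)+\frac{4\Gamma\alpha\sigma^2N}{\mu\gamma}.\tag{8}$$

•

*Proof:* Expand $F$ to second order. By (1), the quadratic term is at most $\Gamma\alpha^2(2D+4\|y\|^2)$, which gives (6). For every real $s$, strong convexity and $x\perp\mathbf 1$ give

$$\tfrac\mu2\|x\|^2\le F(x)\le(h(x)-s\mathbf 1)^\top x-\tfrac\mu2\|x\|^2\le\tfrac1{2\mu}\|h(x)-s\mathbf 1\|^2.$$

With (1), this proves (7). Taking $y=\xi_k$ in (6) yields

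$$E[F(x_{k+1})]\le E[F(x_k)]-\tfrac\alpha2E[D(x_k)]+4\Gamma\alpha^2\sigma^2N.$$

Summing gives the first bound in (8). Inserting (7) and iterating gives the second. ∎

*Theorem 1 (Upper bounds on the error):* Let Assumptions 1 and 2 hold, with no box and $\alpha\Gamma\le1/4$.

(i) If $L$ is symmetric, or if all costs are quadratic, then $\mathrm{Err}\le2\alpha\sigma^2/\mu$.

(ii) In general, $\displaystyle\mathrm{Err}\le\frac{4\alpha\sigma^2}\mu\Big(1+\frac{12(\kappa-1)^2}\gamma\Big)$. •

*Proof:* (i) If $L$ is symmetric, let $V(x)=x^\top L^\dagger x$, where $L^\dagger$ is the pseudoinverse. By (1) and $\|h(x)\|^2\le\Gamma x^\top h(x)$,

$$E[V(x_{k+1})\mid\mathcal F_k]-V(x_k)\le-2\alpha x_k^\top h(x_k)+2\alpha^2\big(\|h(x_k)\|^2+\sigma^2N\big)\le-\alpha\mu\|x_k\|^2+2\alpha^2\sigma^2N.$$

Summing over $k$ proves the claim.

For quadratic costs, $h(x)=Hx$ with $H$ diagonal. Let $M=I-\alpha HL$. By (1),

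$$(My)^\top H^{-1}My\le y^\top H^{-1}y-\tfrac\alpha2\|Ly\|^2,$$

so $\sum_{j\ge0}\|LM^jy\|^2\le2\|y\|^2/(\alpha\mu)$. Writing $x_0=Ly_0$, we have $x_k=LM^ky_0-\alpha\sum_{j<k}LM^{k-1-j}\xi_j$. These terms are orthogonal in mean square. Therefore

$$\sum_{k<K}E\|x_k\|^2\le\frac2{\alpha\mu}\big(\|y_0\|^2+K\alpha^2\sigma^2N\big).$$

(ii) Let $\tilde x_0=0$ and $\tilde x_{k+1}=\tilde x_k-\alpha L(\mu\tilde x_k+\xi_k)$. By (i), $\langle\|\tilde x\|^2\rangle\le2\alpha\sigma^2N/\mu$. The difference $\hat x=x-\tilde x$ satisfies $\hat x^+=\hat x-\alpha L(h(\hat x)+y)$, where

$$y=h(\hat x+\tilde x)-h(\hat x)-\mu\tilde x,\qquad\|y\|\le(\Gamma-\mu)\|\tilde x\|.$$

By (1), $|h(\hat x)^\top Ly|\le\frac14D(\hat x)+2\|y\|^2$. Hence (6) gives $F(\hat x^+)\le F(\hat x)-\frac\alpha4D(\hat x)+3\alpha\|y\|^2$. Averaging and using (7),

$$\langle\|\hat x\|^2\rangle\le\frac{12(\kappa-1)^2}\gamma\langle\|\tilde x\|^2\rangle.$$

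The claim follows from $\|x\|^2\le2\|\tilde x\|^2+2\|\hat x\|^2$. ∎

### B. A matching lower bound

Any linearization of (5) falls under Theorem 1(i), so the factor $1/\gamma$ might seem an artifact of the proof. We show that it is necessary.

An agent spends more time where its noise is weak. If its marginal cost has a fine ripple, modulating the variance therefore shifts its average marginal cost, although the noise remains unbiased. We tune this shift to resonate with a lightly damped rotating mode of the digraph.

*Theorem 2 (Resonant amplification of unbiased noise):* Suppose that all $d_i=1$, and that $z^\top L=\lambda z^\top$ with $\lambda\notin\mathbb R$ and $|z_i|=1$ for all $i$. Let $\mathcal I$ be a set of at least $\iota N$ pairwise nonadjacent agents, $\iota>0$. There is $c>0$, depending only on $\iota$, with the following property.

Let $0<\varepsilon\le1/2$, $\sigma>0$, $\alpha\le c$, and $\delta\le c\sigma\sqrt\alpha$. Then there are smooth costs with $1-\varepsilon\le f_i''\le1+\varepsilon$ and $p^*=p^\delta=\bar u=0$, and a noise satisfying Assumption 2 and $|\xi_{i,k}|\le\sigma$, for which (4) without the box has

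$$\mathrm{Err}\ge c\,\varepsilon^2\alpha\sigma^2\frac{|\lambda|^2}{(\operatorname{Re}\lambda)^2}.\tag{9}$$

If also $\alpha\le c\gamma/N$, the same holds with the box $[-4\sigma,4\sigma]^N$ and any penalty parameter. •

*Proof:* *Step 1: costs and noise.* Put $\beta=\iota/1000$ and $\ell=\beta\sigma\sqrt\alpha$. We take $c\le\beta$, so that $\delta\le\ell$ and Lemma 1 applies. For $i\notin\mathcal I$, let $f_i(s)=s^2/2$ and $\xi_{i,k}=0$. For $i\in\mathcal I$, let

$$f_i(s)=\tfrac12s^2+\varepsilon\ell^2\big(1-\cos(s/\ell)\big).$$

Then

$$h_i(s)=s+\varepsilon'\ell\sin(s/\ell),\qquad\varepsilon'=\varepsilon\,\frac{\sin(\delta/\ell)}{\delta/\ell}\ge\frac\varepsilon2.$$

Write $1-\alpha\lambda=\varrho e^{\mathrm i\omega}$ with $\varrho>0$. Gershgorin's theorem gives $|1-\lambda|\le1$, and hence

$$0<1-\varrho\le\alpha\operatorname{Re}\lambda,\qquad|e^{\mathrm i\omega}-1|\le4\alpha.$$

Set $b_{i,k}=\operatorname{Re}(z_ie^{-\mathrm i\omega k})$ and $\theta_{i,k}=x_{i,k}/\ell$. Since $\lambda\notin\mathbb R$, the time average of $b_{i,k}^2$ tends to $1/2$. For $i\in\mathcal I$, take

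$$\xi_{i,k}=\pm\,\sigma\,(2+b_{i,k}\sin\theta_{i,k})^{-1/2},$$

with independent fair signs.

*Step 2: the ripple follows the modulation.* For $|b|\le1$, define

$$\Psi(b,\theta)=-\Big(b-\frac{b^3}8\Big)\sin\theta+\frac{b^2}{16}\cos2\theta.$$

The functions $\Psi$, $\partial_b\Psi$, $\partial_\theta\Psi$, and $\partial_\theta^3\Psi$ are bounded by $2$ in absolute value, and

$$\partial_\theta^2\Psi=\Big(b\sin\theta-\frac{b^2}4\Big)\Big(1+\frac b2\sin\theta\Big).$$

The neighbors of $i\in\mathcal I$ are noiseless, so

$$\theta_{i,k+1}=\theta_{i,k}-\tfrac\alpha\ell(Lh(x_k))_i-\tfrac\alpha\ell\xi_{i,k}.$$

We bound the effects of the drift and of the change in $b$ by the Lipschitz constants of $\Psi$, and expand to second order in the noise. This gives

$$E[\Psi(b_{i,k+1},\theta_{i,k+1})\mid\mathcal F_k]-\Psi(b_{i,k},\theta_{i,k})=\frac\alpha{4\beta^2}\Big(b_{i,k}\sin\theta_{i,k}-\frac{b_{i,k}^2}4+R_{i,k}\Big),\tag{10}$$

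where

$$|R_{i,k}|\le\frac{8\beta^2}\ell\big|(Lh(x_k))_i\big|+32\beta^2+\frac{4\sqrt\alpha}{3\beta}.$$

By (1) and (8), $\langle\|Lh\|^2\rangle\le24\alpha\sigma^2N$. The Cauchy–Schwarz inequality therefore yields

$$\Big\langle\frac1N\sum_{i\in\mathcal I}|R_i|\Big\rangle\le40\beta+32\beta^2+\frac{4\sqrt\alpha}{3\beta}\le\frac\iota{20}\tag{11}$$

when $c$ is small enough. Define

$$Y_k=\frac1Ne^{-\mathrm i\omega k}\sum_{i\in\mathcal I}z_i\sin\theta_{i,k},\qquad\text{so that}\qquad\operatorname{Re}Y_k=\frac1N\sum_{i\in\mathcal I}b_{i,k}\sin\theta_{i,k}.$$

The expectations of the left side of (10) telescope, and $\Psi$ is bounded. Consequently,

$$\liminf_K\operatorname{Re}\langle Y\rangle_K\ge\frac\iota8-\Big\langle\frac1N\sum_{i\in\mathcal I}|R_i|\Big\rangle\ge\frac\iota{16}.\tag{12}$$

*Step 3: resonance.* Let $Z_k=\frac1Ne^{-\mathrm i\omega k}z^\top x_k$. By (5),

$$E[Z_{k+1}]=\varrho E[Z_k]-\alpha\lambda e^{-\mathrm i\omega}\varepsilon'\ell\,E[Y_k].$$

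The sequence $E[Z_k]$ is bounded. Averaging over $k$ and using (12),

$$\liminf_K|\langle Z\rangle_K|\ge\frac{\alpha|\lambda|\varepsilon'\ell}{1-\varrho}\cdot\frac\iota{16}\ge\frac{|\lambda|}{\operatorname{Re}\lambda}\cdot\frac{\varepsilon\ell\iota}{32}.$$

Since $|Z_k|^2\le\|x_k\|^2/N$, Jensen's inequality gives (9).

*Step 4: the box.* Modify the noise by setting $\xi_k=0$ whenever $\|x_k\|>\sigma$. At such steps $F$ does not increase, by (6). At the other steps,

$$\|x_{k+1}\|\le\sigma+2\alpha\sigma\big(\tfrac32+\sqrt N\big)\le2\sigma.$$

Hence $F(x_k)\le3\sigma^2$ and $\|x_k\|^2\le12\sigma^2$ for all $k$. The iterates stay in the interior of the box, so $\psi_k=0$ and (5) remains valid.

By (7), (8), and Markov's inequality, the long-run expected fraction of steps with $\|x_k\|>\sigma$ is at most $48\alpha N/\gamma$. At these steps, (10) holds with $5/4$ added to the bound on $|R_{i,k}|$. This adds at most $60\alpha N/\gamma\le60c$ to (11). For small $c$, (12) and Step 3 are unchanged. ∎

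*Corollary 1 (Worst-case error on the directed ring):* There is an absolute constant $c>0$ such that the following holds. Let $N\ge3$, $0\le\varepsilon\le1/2$, $\alpha\le c$, and $\delta\le c\sigma\sqrt\alpha$. On the directed ring without the box,

$$\sup\mathrm{Err}=\Theta\big(\alpha\sigma^2(1+\varepsilon^2N^2)\big),$$

with absolute constants. The supremum is over all costs and noises satisfying Assumptions 1 and 2 with $\mu=1-\varepsilon$ and $\Gamma=1+\varepsilon$. •

*Proof:* The upper bound is Theorem 1(ii). For the term $\varepsilon^2N^2$, apply Theorem 2 with $z_j=e^{2\pi\mathrm ij/N}$, $\lambda=1-e^{2\pi\mathrm i/N}$, and $\iota=1/3$. Here $|\lambda|/\operatorname{Re}\lambda=1/\sin(\pi/N)$.

For the constant term, take $f_i(s)=s^2/2$ and independent fair noises $\pm\sigma$. Then $E\|x_{k+1}\|^2\ge(1-4\alpha)E\|x_k\|^2+2\alpha^2\sigma^2N$, so $\mathrm{Err}\ge\alpha\sigma^2/2$. ∎

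### C. Independent and identically distributed noise

The costs in Theorem 2 depend on $\alpha$, and the noise variance depends on the state and on time. Neither feature is needed for the error to grow with $N$.

A single bad measurement creates a surplus next to a deficit. For identical quadratic costs, the two travel together and largely cancel. For an asymmetric cost, the surplus can outrun the deficit.

*Lemma 2 (Persistence of a dipole):* On the directed ring with $N\ge50$, let $\alpha\le1/8$ and $\varphi(s)=\max\{s,2s\}$, applied entrywise. Let $X_0=e_1-e_0$ and $X_{t+1}=X_t-\alpha L\varphi(X_t)$. Then $\|X_t\|^2\ge2^{-11}N^{-1/2}$ whenever $\alpha t\le N/100$. •

*Proof:* The update preserves the entrywise order and is linear on nonnegative vectors. Since $X_0\le e_1$,

$$X_{j,t}\le\mathbb P(S_t\equiv j\bmod N),\tag{13}$$

where $S_t$ starts at $1$ and has independent Bernoulli$(2\alpha)$ increments.

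Let $W(u)=\int_0^ue^{-|s|/4}ds$, so that $|W|\le4$. Define $M_t=\sum_{j=0}^{N-1}W(j-\frac32\alpha t)X_{j,t}$. With $u_j=j-\frac32\alpha(t+1)$,

$$\begin{aligned}M_{t+1}-M_t={}&\sum_{j=0}^{N-1}\Big[\alpha\varphi(X_{j,t})\big(W(u_j+1)-W(u_j)\big)-X_{j,t}\big(W(u_j+\tfrac32\alpha)-W(u_j)\big)\Big]\\&-\alpha\varphi(X_{N-1,t})\big(W(u_N)-W(u_0)\big).\end{aligned}$$

On a unit interval, $W'$ varies by a factor of at most $e^{1/4}<4/3$. Hence

$$W(u_j+\tfrac32\alpha)-W(u_j)=\alpha v_j\big(W(u_j+1)-W(u_j)\big)$$

for some $v_j\in[1,2]$. Since $\varphi(s)\ge v_js$ for all $s$, every bracket is nonnegative.

By (13), the last term is at least $-16\alpha\,\mathbb P(S_t\equiv N-1)$. Counting the passages of $S$ through multiples of $N$ gives

$$\sum_{s<t}2\alpha\,\mathbb P(S_s\equiv N-1)=E\lfloor S_t/N\rfloor\le\frac{1+2\alpha t}N\le\frac1{25}.$$

Therefore $M_t\ge4(1-e^{-1/4})-8/25>1/2$, and $\sum_j|X_{j,t}|\ge1/8$. As $\mathbf 1^\top X_t=0$, the positive entries of $X_t$ sum to at least $1/16$.

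The variance of $S_t$ is at most $N/50$. By Chebyshev's inequality, $\mathbb P(|S_t-E S_t|>0.8\sqrt N)\le1/32$. In view of (13), positive mass at least $1/32$ lies on at most $2\sqrt N$ agents. The Cauchy–Schwarz inequality completes the proof. ∎

*Theorem 3 (Amplification of i.i.d. noise):* On the directed ring with $N\ge50$ and no box, let $\bar u=0$ and $f_i(s)=\frac12(s^2+[s]_+^2)$ for all $i$. For all $\alpha\le1/8$, $\delta>0$, and $\sigma>0$, there is a symmetric three-point law of variance $\sigma^2$ such that i.i.d. noise with this law gives

$$\mathrm{Err}\ge c\,\alpha\sigma^2\sqrt N.$$

The constant $c>0$ is absolute. •

*Proof:* By symmetry, $p^\delta=p^*=0$. Let $\xi_{i,k}$ equal $\pm\sigma/\sqrt\nu$ with probability $\nu/2$ each, and zero otherwise. Put $T=\lfloor N/(100\alpha)\rfloor$ and $J=\alpha\sigma/\sqrt\nu$. We let $\nu\to0$ with all other parameters fixed. By (8), $E\|x_k\|^2$ is bounded uniformly in $k$ and $\nu$.

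Fix $k>T$. For $0\le t\le T$, let $A_{i,t}$ be the event that $\xi_{i,k-1-t}>0$ and all other noises at times $k-1-T,\dots,k-1$ vanish. These events are disjoint and independent of $x_{k-1-T}$. Each has probability $\frac\nu2(1-\nu)^{N(T+1)-1}$.

The update in Lemma 2 is Lipschitz and positively homogeneous, and $|h_i-\varphi|\le2\delta$. On $A_{i,t}$, the single nonzero noise adds $J(e_{i+1}-e_i)$ to the state. Thus, on this event,

$$\|x_k-JX_t^{(i)}\|\le C\big(1+\|x_{k-1-T}\|\big),$$

where $X_t^{(i)}$ is $X_t$ rotated by $i$ places, and $C$ does not depend on $k$ or $\nu$. Summing over the events and using $\nu J^2=\alpha^2\sigma^2$,

$$\frac1NE\|x_k\|^2\ge\frac{\alpha^2\sigma^2}4\sum_{t=0}^T\|X_t\|^2-O(\nu),$$

uniformly in $k$. By Lemma 2, the sum is at least $2^{-11}\sqrt N/(100\alpha)$. It remains to take $\nu$ small. ∎

### D. The ROUNDED TRANSFER algorithm

In this subsection Assumptions 1 and 3 hold, and $\bar\alpha=\alpha\mu\le1/4$. We write $\Lambda=\log(1/\bar\alpha)\ge1$. Define a probability law on $\mathcal X$ by

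$$\pi(p)\ \propto\ \prod_i\ \prod_{s\in(\underline p_i,\,p_i]\cap q\mathbb Z}\frac1{r_i(s)}.\tag{14}$$

Let $\eta$ range over the grid points of the box with total $\mathbf 1^\top\bar u-q$. Put $U(\eta)=\{i:\eta_i<\overline p_i\}$, and $\eta^i=\eta+qe_i$ for $i\in U(\eta)$. The map $(\eta,i)\mapsto(\eta^i,i)$ is a bijection onto the pairs $(p,i)$ with $p\in\mathcal X$ and $p_i>\underline p_i$. For a law $P$ on $\mathcal X$, define

$$y_i(\eta)=\sqrt{P(\eta^i)\,r_i(\eta_i+q)},\qquad i\in U(\eta),$$

and let $\bar y(\eta)$ be the average of these numbers. The next lemma adapts [16, Lemma 11] to upper limits.

*Lemma 3 (Stationary law and Dirichlet form):* The chain $p(t)$ is irreducible with stationary law $\pi$, and

$$\mathcal E(P)\ge\gamma\sum_\eta\sum_{i\in U(\eta)}\big(y_i(\eta)-\bar y(\eta)\big)^2.\tag{15}$$

•

*Proof:* Fix $\eta$, write $U=U(\eta)$, and consider the Schur complement

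$$L^U=L_{UU}-L_{UU^c}(L_{U^cU^c})^{-1}L_{U^cU},$$

with $L^U=L$ if $U^c$ is empty. The inverse exists by strong connectivity. Its $(k,l)$ entry is the expected time spent at $k$ before reaching $U$, for a walk that starts at $l$ and jumps from $j$ to $i$ at rate $a_{ij}$. Hence, for distinct $i,j\in U$, the chain moves from $\eta^j$ to $\eta^i$ at rate $r_j(\eta_j+q)a^U_{ij}$, where $a^U_{ij}=-L^U_{ij}\ge0$.

The row and column sums of $L^U$ vanish because those of $L$ do. For $y\in\mathbb R^U$, let $\hat y$ be the extension with $(L\hat y)_{U^c}=0$. By (1),

$$\frac12\sum_{i\ne j}a^U_{ij}(y_i-y_j)^2=y^\top L^Uy=\hat y^\top L\hat y\ge\gamma\sum_{i\in U}(y_i-\bar y)^2.\tag{16}$$

In particular, the weight-balanced digraph with weights $a^U_{ij}$ is strongly connected. Every feasible transfer of one quantum can therefore be realized by a sequence of transitions, which proves irreducibility.

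Extend (14) to $\eta$ with the same normalizing constant. Then $\pi(\eta^j)r_j(\eta_j+q)=\pi(\eta)$, so the probability flow from $\eta^j$ to $\eta^i$ under $\pi$ is $\pi(\eta)a^U_{ij}$. These flows balance for each $\eta$, so $\pi$ is stationary. Finally, $y_i(\eta)=\sqrt{\pi(\eta)P(\eta^i)/\pi(\eta^i)}$. Thus $\mathcal E(P)$ is the sum over $\eta$ of the left side of (16). ∎

The optimality conditions for $p^\delta$ provide a multiplier $\zeta$ such that

$$(s-p_i^\delta)\big(\phi_i(p_i^\delta)-\zeta\big)\ge0\qquad\text{for all } i \text{ and } s\in[\underline p_i,\overline p_i].$$

Clipping $\zeta$ to $[-B,B]$ preserves this property. With $\bar r=\frac12+\frac\zeta{4B}$ and $n=(p-p^\delta)/q$, define

$$\Phi(p)=\sum_in_i\big(r_i(p_i)-\bar r\big)=\sum_in_ir_i(p_i),\qquad p\in\mathcal X.$$

The slopes of $\phi_i$ are at least $\mu$, and $|\phi_i|\le B$ on the box. Therefore

$$\Phi\ge\bar\alpha\|n\|^2=\frac\mu{16\alpha B^2}\|p-p^\delta\|^2,\qquad\frac{\overline p_i-\underline p_i}q\le\frac1{2\bar\alpha}.\tag{17}$$

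*Lemma 4 (Error, dissipation, and entropy):* We have $E_\pi[\Phi]\le\frac34N$. Moreover, for every law $P$ on $\mathcal X$,

$$E_P[\Phi]\le2N+\frac7{\bar\alpha\gamma}\mathcal E(P),\qquad\mathrm{KL}(P)\le4E_P[\Phi]+3N\Lambda.\tag{18}$$

•

*Proof:* Put $m=(\eta-p^\delta)/q$. We have $\sum_im_i=-1$, and $m_i\ge0$ outside $U(\eta)$. Hence $\sum_{i\in U(\eta)}m_i<0$. Also, $n_i\le0$ when $p_i=\underline p_i$. With sums running over $\eta$ and $i\in U(\eta)$,

$$E_P[\Phi]-\tfrac34N\le E_P\Big[\sum_{i:\,p_i>\underline p_i}(n_i-1)r_i(p_i)\Big]=\sum_{\eta,i}m_iy_i^2\le\sum_{\eta,i}m_i(y_i^2-\bar y^2).\tag{19}$$

For $P=\pi$ we have $y_i=\bar y$, which proves the first claim.

In general, $|m_i|\le1/(2\bar\alpha)$ by (17), and so

$$m_i(y_i^2-\bar y^2)=2m_iy_i(y_i-\bar y)-m_i(y_i-\bar y)^2\le\frac{\bar\alpha}3m_i^2y_i^2+\frac7{2\bar\alpha}(y_i-\bar y)^2.$$

Using $r_i\le3/4$ and (17),

$$\frac{\bar\alpha}3\sum_{\eta,i}m_i^2y_i^2\le\frac{\bar\alpha}2\big(E_P\|n\|^2+N\big)\le\frac12E_P[\Phi]+\frac N8.$$

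Substituting these bounds and (15) in (19) proves the first inequality in (18).

The number of factors in (14) is constant on $\mathcal X$, so we may replace each $r_i$ by $r_i/\bar r$. By the choice of $\zeta$, this gives $\pi(p)\propto\exp(-\sum_iV_i(p_i))$, where

$$V_i(p_i)=\sum_s\big|\log(r_i(s)/\bar r)\big|$$

and $s$ runs over the grid points in $(\min\{p_i,p_i^\delta\},\max\{p_i,p_i^\delta\}]$. There are at most $|n_i|+1$ terms, each at most $4|r_i(p_i)-\bar r|\le2$. Since $n_i(r_i(p_i)-\bar r)\ge0$, we obtain $0\le\sum_iV_i\le4\Phi+2N$.

By (17), the normalizing constant is at most $|\mathcal X|\le\bar\alpha^{-N}$. Thus $-\log\pi\le4\Phi+3N\Lambda$. The second inequality in (18) follows from $\mathrm{KL}(P)\le E_P[-\log\pi]$. ∎

*Theorem 4 (Network-independent error of ROUNDED TRANSFER):* Let Assumptions 1 and 3 hold and $\alpha\mu\le1/4$. On every strongly connected weight-balanced digraph, the allocation $p(t)$ is always feasible. Its law converges to (14), which depends on neither the digraph nor the noise, and

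$$\frac1NE_\pi\|p-p^\delta\|^2\le\frac{12\alpha B^2}\mu.$$

Moreover, let $\tau=\frac{14}{\alpha\mu\gamma}\log\frac1{\alpha\mu}$. From every initial state in $\mathcal X$ and for every $t\ge\tau$,

$$\frac1{N\tau}\int_t^{t+\tau}E\|p(s)-p^\delta\|^2\,ds\le\frac{80\alpha B^2}\mu.$$

•

*Proof:* Feasibility holds by construction. The stationary statements follow from Lemmas 3 and 4 and (17).

By (18), $\mathrm{KL}(P)\le11N\Lambda+\frac{28}{\bar\alpha\gamma}\mathcal E(P)$. Together with (2), this gives

$$\frac d{dt}\mathrm{KL}(P_t)\le-\frac{\bar\alpha\gamma}{14}\big(\mathrm{KL}(P_t)-11N\Lambda\big).$$

By (17), $\Phi\le N/(4\bar\alpha)$ on $\mathcal X$, so $\mathrm{KL}(P_0)\le N/\bar\alpha+3N\Lambda$. It follows that $\mathrm{KL}(P_t)\le12N\Lambda$ for $t\ge\tau$. Integrating (2) now gives $\int_t^{t+\tau}\mathcal E(P_s)\,ds\le6N\Lambda$. By (18),

$$\frac1\tau\int_t^{t+\tau}E[\Phi(p(s))]\,ds\le2N+\frac{42N\Lambda}{\bar\alpha\gamma\tau}=5N.$$

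The conclusion follows from (17). ∎

## V. Application: Dispatch over a Directed Ring

*Example 1 (Exact versus rounded transfers):* Consider $N\ge3$ generators on a directed ring, where $p_i$ is the deviation of generator $i$ from its optimal dispatch. Take the boxed instance of Theorem 2 with $\varepsilon=1/2$, $\alpha\le c\gamma/N$, and $\delta\le c\sigma\sqrt\alpha$. Choose $\alpha$ so that $1/(7\alpha)$ is an integer. Assumption 3 then holds with $B=7\sigma$.

With exact transfers (4), some unbiased noise bounded by $\sigma$ produces an error of order at least $\alpha\sigma^2N^2$. With Algorithm 1, the stationary error is at most $1176\,\alpha\sigma^2$ for every such noise and every $N$.

The two algorithms have the same mean drift in the interior of the box and use measurements at the same average rate. The asynchronous rounded one is nevertheless more accurate in the worst case, by a factor of order $N^2$. The reason is that the law of a Bernoulli transfer is determined by its mean, so the variance of the measurements has no effect on the state.

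## VI. Conclusions

For the algorithm of [1], the cancellation between weak excitation and slow damping holds on undirected graphs and for quadratic costs. It can fail completely otherwise. For small step-size and probing width, the directed ring attains the inverse spectral gap in the general upper bound. When the estimates are bounded, asynchronous random rounding restores a network-independent error on every strongly connected weight-balanced digraph.

Our lower bounds concern scaling, and their constants are small and not optimized. For i.i.d. noise on the ring, we only place the worst-case amplification between $\sqrt N$ and $N^2$, and we do not know whether i.i.d. Gaussian noise is amplified without bound. Finally, Theorem 4 is stated in terms of the bound $B$ rather than the variance, so it does not remedy the rare large errors of Theorem 3.
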